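# SHORT PROOFS OF NEAR-STATIONARITY FOR LIFTED GEOMETRY-ALIGNED GNNS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Lifted Geometry-Aligned Graph Neural Networks (LGA-GNNs) unroll a weighted mirror descent method for Min-$k$-Partition. Their main representation theorem says that some network of prescribed depth has a layer output with a small mirror residual. Its original proof passes through relative smoothness, spectral geometry selection, a convergence rate and layerwise approximation. We prove the theorem in a few lines without any of these. The network with zero parameters outputs the uniform assignment, whose residual is zero, and one identity handles the remaining case of depth one. The argument works for all positive node weights and all admissible widths. We also give a short proof of the stronger form in which the network must follow mirror descent. There the same identity bounds the residual by a bilinear expression, which yields explicit parameters that do not depend on the initialization.

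## 1 INTRODUCTION

Min-$k$-Partition asks for a $k$-labeling of a weighted graph with the least total weight on edges whose endpoints share a label. Classical approaches round semidefinite relaxations (Goemans & Williamson, 1995; Frieze & Jerrum, 1997). Recent learning methods instead optimize over a product of simplices and sample a partition from the result (Qiu et al., 2025).

Networks unrolled from an algorithm are usually analyzed by showing that they can reproduce the algorithm and then importing its convergence rate, as Li et al. (2024) do for linear programming. Anonymous (2027), which we call the *source paper*, takes this route for LGA-GNNs. Its main representation result, Theorem 4.2, gives a normalized layer output with residual at most $\varepsilon$ within depth $\lceil 2C_W/\varepsilon\rceil$, where $C_W$ bounds the sum of the absolute entries of the adjacency matrix. For nonnegative graphs, Qiu et al. (2026, Theorem 4.2) state a stronger form. In that form, one parameter choice must both track mirror descent and reach the residual bound, for every initialization and every graph obeying the bound $C_W$.

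In this work, we give elementary and self-contained proofs of both forms. Our contributions are the following.

- **Direct Proof.** Theorem 4.1 contains the source paper's theorem at full strength. Its entire proof is Appendices A.1 and B.1, and it involves no eigenvalues, convergence analysis or approximation.
- **Aligned Form.** Theorem 4.2 and Corollary 4.3 add trajectory tracking, and they recover the uniform statement of Qiu et al. (2026). The proof consists of one telescoping sum and one scalar recursion.

Several ingredients are borrowed. The uniform fixed point is familiar from mean-field Potts networks (Peterson & Söderberg, 1989). Symmetrized Bregman divergences are established stationarity measures (Zhang & He, 2018; Fatkhullin & He, 2024). The identity in Lemma 3.1 and its use for descent are standard in mirror descent analysis; see Bolte et al. (2018) for nonconvex descent and Elshiaty & Petra (2026) for the symmetrized formulation. Writing iterates through accumulated gradients is the dual averaging viewpoint (Nesterov, 2009). The matrices in (6) come from the source paper.

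## 2 Preliminaries: Min-k-Partition and LGA-GNNs

Let $W\in\mathbb R^{N\times N}$ be symmetric, with zero diagonal and no zero row. Its entries may have either sign. Writing $C$ for $C_W$, we assume throughout that

$$0<\sum_{i,j}|W_{ij}|\le C,\qquad \eta=\frac1{C+1}.$$

Let $\Delta_k^N$ be the set of $N\times k$ matrices whose rows are probability vectors. The relaxed objective is $f(X)=\frac12\langle X,WX\rangle$, with the Frobenius inner product.

For $p\in\mathbb R^N_{++}$, put $P=\operatorname{diag}(p)$ and $A=\eta P^{-1}W$. On strictly positive elements of $\Delta_k^N$, the weighted KL divergence is

$$B(Z,X)=\sum_{i,c}p_iZ_{ic}\log\frac{Z_{ic}}{X_{ic}}\ \ge 0.$$

The mirror update and its residual are

$$\mathcal T(X)=\operatorname{Softmax}(\log X-AX),\qquad \rho(X)=B(\mathcal T(X),X).\tag{1}$$

Logarithms act on entries, and softmax acts on rows. The mirror trajectory from a strictly positive $X^{(0)}\in\Delta_k^N$ is $X^{(m+1)}=\mathcal T(X^{(m)})$.

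A width sequence is *admissible* if $d_0=d_M=k$ and every $d_m\ge k$. An LGA-GNN of depth $M$ starts at $Y^{(0)}=X^{(0)}$ and computes

$$Y^{(m+1)}=\operatorname{Softmax}\Big(\log(Y^{(m)})U^{(m)}-\lambda_mP^{-1}WY^{(m)}V^{(m)}\Big),\tag{2}$$

with free parameters $U^{(m)},V^{(m)}\in\mathbb R^{d_m\times d_{m+1}}$ and $\lambda_m\in\mathbb R$. Let $R^{(m)}$ consist of the first $k$ columns of $Y^{(m)}$. Dividing each row of $R^{(m)}$ by its sum gives the *normalized output* $\widehat Y^{(m)}$.

## 3 A Bilinear Bound for the Geometry-Aligned KL Residual

### 3.1 Symmetrized Residual

Adding the reverse divergence to the residual removes the explicit logarithms and node weights.

**Lemma 3.1** (Bilinear residual bound). *Let $p\in\mathbb R^N_{++}$, let $X\in\Delta_k^N$ be strictly positive, and put $Z=\mathcal T(X)$. Then*

$$J(X):=\eta\langle WX,X-Z\rangle=B(Z,X)+B(X,Z),\tag{3}$$

*and $\rho(X)\le J(X)\le\eta C$.*

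This is the only auxiliary fact used for Theorem 4.1. The next subsection serves the aligned form alone.

### 3.2 Mirror Descent under the Selected Geometry

We call $p\in\mathbb R^N_{++}$ *selected* if it has one of two forms:

- **Nonnegative graphs.** $p=W\mathbf 1/t$, where $t=\mathbf 1^\top W\mathbf 1/N$.
- **Signed graphs.** $p=\mathbf 1+q/t$, where $\mathbf 1^\top q=0$ and $t=\lambda_{\max}(W-\operatorname{diag}q)\le\lambda_{\max}(W)$.

These cover all outputs of the source paper's Algorithm 1, under that paper's assumption of exact spectral queries. Indeed, its signed branch begins at $q=0$ and keeps the query with the smallest $t$.

**Proposition 3.2** (Summable residuals). *If $p$ is selected, every mirror trajectory satisfies*

$$\sum_{m\ge0}J(X^{(m)})\le\frac{C}{C+2}.\tag{4}$$

Appendix A proves both results of this section.

## 4 Representation by Lifted Geometry-Aligned GNNs

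### 4.1 Near-Stationarity from the Uniform Assignment

When every node weights all labels equally, the gradient favors no label and the mirror update does not move. A single layer can output this state.

**Theorem 4.1** (Representation of near-stationarity). *Let $\varepsilon>0$ and $M=\lceil2C/\varepsilon\rceil$, and fix any admissible widths. There is an LGA-GNN with this depth and these widths such that, for every $W$ as in Section 2, every $p\in\mathbb R^N_{++}$ and every strictly positive $X^{(0)}\in\Delta_k^N$,*

$$\min_{0\le m<M}B\big(\mathcal T(\widehat Y^{(m)}),\widehat Y^{(m)}\big)\le\varepsilon.\tag{5}$$

Taking $p$ from Algorithm 1 and widths at most $d_{\max}$ gives exactly Theorem 4.2 of the source paper.

The proof also shows a limit of that statement. The uniform assignment has the expected objective value of a uniformly random labeling, so (5) by itself does not certify a good partition. Chen et al. (2024) give a related warning about Bregman residuals near the boundary, whereas the point used here is an interior stationary point.

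### 4.2 Near-Stationarity with Layerwise Alignment

Requiring the network to follow mirror descent excludes the zero network in general. For this stronger form we use the parameters in equation (33) of the source paper, with one scalar $s$ shared by all layers:

$$\lambda_m=\eta,\qquad U^{(m)}=\begin{pmatrix}I_k&s\mathbf 1_{k\times(d_{m+1}-k)}\\0&0\end{pmatrix},\qquad V^{(m)}=\begin{pmatrix}I_k&0\\0&0\end{pmatrix}.\tag{6}$$

We measure errors in the submultiplicative norm $\|F\|=\max_i\sum_c|F_{ic}|$.

**Theorem 4.2** (Explicit aligned representation). *Fix $k\ge2$, $M\ge1$, admissible widths at most $d$, and $K,\gamma>0$. Use (6) with any $s\ge1$ such that*

$$d\,e^K(1+K)^M4^{-s}\le\gamma.$$

*Then, for every $W$ as in Section 2, every selected $p$ with $\|A\|\le K$, and every strictly positive initialization,*

$$\max_{0\le m\le M}\big\|Y^{(m)}-[X^{(m)}\ \ 0]\big\|\le2\gamma,\tag{7}$$

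$$\min_{0\le m<M}\rho(\widehat Y^{(m)})\le\frac{C}{(C+2)M}+4\gamma.\tag{8}$$

**Corollary 4.3** (Aligned and uniform near-stationarity). *Let $k\ge2$, $\varepsilon,\varepsilon_{\rm align}>0$ and $M=\lceil2C/\varepsilon\rceil$. Fix admissible widths, a graph $W$ and a selected $p$. There is one LGA-GNN that satisfies both (5) and*

$$\max_{0\le m\le M}\big\|Y^{(m)}-[X^{(m)}\ \ 0]\big\|\le\varepsilon_{\rm align}$$

*for every strictly positive initialization. Over nonnegative graphs with $\sum_{i,j}W_{ij}\le C$, the parameters can also be chosen independently of $N$ and $W$.*

The last assertion is Theorem 4.2 of Qiu et al. (2026). Appendix B proves the results of this section.

## 5 Comparison with Earlier Proofs

The source paper's proof rests on ten auxiliary results. The table shows what replaces them, with the source numbering in the first column.

| Step in the source paper | For Theorem 4.1 | For the aligned form |
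|---|---|---|
| Relative smoothness via Pinsker's inequality (3.1) | Not needed | The slope of $\log$ is at least 1 on $(0,1]$ |
| Optimal geometry, spectral equivalence, nondegradation (3.2–3.4) | Not needed | $tP-W\succeq0$, read off from the definition |
| Mirror subproblem and convergence rate (3.5, 3.6) | Not needed | Telescoping with (3) |
| Local Lipschitz bounds, channel suppression, backward choice of tolerances (D.1–D.3, 4.1) | Not needed | One mass bound and one scalar recursion |
| Final transfer of the residual on a compact interior neighborhood | Not needed | Bilinearity in (3) |

The obvious shortcut of setting every width to $k$ would remove the approximation steps, but it would keep the convergence theory and say nothing about wider networks. Our proof of Theorem 4.1 needs neither part and allows all widths.

Qiu et al. (2026) also obtain their theorem by combining alignment with a convergence rate. Our comparison with that preprint is based on its main text, not its appendices. Our proof of the aligned form keeps this outline. Some convergence statement is unavoidable there, since letting $\varepsilon_{\rm align}\to0$ gives (5) for mirror descent itself.

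## 6 Conclusion

The near-stationarity theorem for LGA-GNNs follows from label symmetry and a one-step identity. The selected geometry becomes relevant when the network is also required to follow mirror descent. In that case, the same identity supplies both the descent estimate and its transfer to the lifted network.

## AI USE STATEMENT

This paper, including its proofs, was written by a large language model. The proofs have not been formally verified.

## A Proofs for the Residual

### A.1 Proof of Lemma 3.1

*Proof.* By (1), there are row constants $\nu_i$ with

$$p_i(\log Z_{ic}-\log X_{ic})=-\eta(WX)_{ic}+\nu_i.$$

Multiply by $Z_{ic}-X_{ic}$ and sum over $i$ and $c$. The terms with $\nu_i$ vanish because the rows of $Z-X$ sum to zero, which leaves (3). Since $B(X,Z)\ge0$,

$$\rho(X)\le J(X)=\eta\sum_{i,j}W_{ij}\big(\langle X_{j,:},X_{i,:}\rangle-\langle X_{j,:},Z_{i,:}\rangle\big)\le\eta C.$$

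The last step holds because an inner product of probability vectors lies in $[0,1]$. □

### A.2 Proof of Proposition 3.2

*Proof.* For a nonnegative graph, $tP-W$ is the graph Laplacian. For a signed graph, it equals $tI-(W-\operatorname{diag}q)$. Both matrices are positive semidefinite. In both cases $t\le C$, using $\lambda_{\max}(W)\le\max_i\sum_j|W_{ij}|$ in the second. Hence $W\preceq tP\preceq CP$.

Let $Z=\mathcal T(X)$ and $D=Z-X$. The slope of $\log$ is at least 1 on $(0,1]$, so (3) gives

$$J(X)=\sum_{i,c}p_iD_{ic}(\log Z_{ic}-\log X_{ic})\ge\langle D,PD\rangle\ge\frac1C\langle D,WD\rangle.$$

Expanding the quadratic $f$,

$$f(X)-f(Z)=(C+1)J(X)-\tfrac12\langle D,WD\rangle\ge\tfrac{C+2}{2}J(X).$$

Any two values of $f(X)=\frac12\sum_{i,j}W_{ij}\langle X_{i,:},X_{j,:}\rangle$ on $\Delta_k^N$ differ by at most $C/2$. Summing along the trajectory therefore proves (4). □

## B Representation Proofs

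### B.1 Proof of Theorem 4.1

*Proof.* Set every parameter in (2) to zero.

If $M=1$, then $\varepsilon\ge2C$, and Lemma 3.1 gives $\rho(\widehat Y^{(0)})\le\eta C\le\varepsilon$.

If $M\ge2$, take $m=1$. Since $Y^{(1)}=\operatorname{Softmax}(0)$, every entry of $\widehat Y^{(1)}$ is $1/k$. The columns of $\log\widehat Y^{(1)}-A\widehat Y^{(1)}$ are then identical, so its row-wise softmax is again uniform. Thus $\mathcal T(\widehat Y^{(1)})=\widehat Y^{(1)}$, and $\rho(\widehat Y^{(1)})=0$. □

### B.2 Proof of Theorem 4.2

*Proof.* Put $\delta=d\,e^K4^{-s}$, so that $\delta(1+K)^M\le\gamma$.

**Extra channels.** Write $R=R^{(m)}$, fix a row $i$, and let $a=\sum_{c\le k}R_{ic}\in(0,1]$. Under (6), row $i$ of $Y^{(m+1)}$ is proportional to the weights

$$R_{ic}\,e^{-(AR)_{ic}}\quad(c\le k),\qquad (R_{i1}\cdots R_{ik})^s\quad(c>k).\tag{9}$$

Since $\|AR\|\le K$, the first $k$ weights sum to at least $ae^{-K}$. Since $R_{i1}R_{i2}\le a^2/4$ and $s\ge1$, each remaining weight is at most $a4^{-s}$. The extra channels therefore carry mass at most $\delta$ in every row. Layer 0 has no extra channels, so for all $0\le m\le M$,

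$$\|R^{(m)}-\widehat Y^{(m)}\|\le\delta,\qquad \big\|Y^{(m)}-[\widehat Y^{(m)}\ \ 0]\big\|\le2\delta.\tag{10}$$

**Alignment.** Define $\Phi(S)=\operatorname{Softmax}(\log X^{(0)}-AS)$. At an output row $x$, the derivative of softmax in direction $h$ has entries $x_c(h_c-\bar h)$, where $\bar h=\sum_cx_ch_c$. By Cauchy–Schwarz, its $\ell_1$ norm is at most

$$\Big(\sum_cx_c(h_c-\bar h)^2\Big)^{1/2}\le\Big(\sum_cx_ch_c^2\Big)^{1/2}\le\|h\|_1.$$

Hence $\Phi$ is $K$-Lipschitz in $\|\cdot\|$, whatever $X^{(0)}$ is.

Softmax ignores additive row constants, so (9) gives $\widehat Y^{(m+1)}=\operatorname{Softmax}(\log\widehat Y^{(m)}-AR^{(m)})$. For the same reason, successive updates accumulate:

$$X^{(m)}=\Phi\Big(\sum_{l<m}X^{(l)}\Big),\quad \widehat Y^{(m)}=\Phi\Big(\sum_{l<m}R^{(l)}\Big),\quad \mathcal T(\widehat Y^{(m)})=\Phi\Big(\sum_{l<m}R^{(l)}+\widehat Y^{(m)}\Big).\tag{11}$$

Let $u_m=\delta+\|\widehat Y^{(m)}-X^{(m)}\|$. By (10), $\|R^{(m)}-X^{(m)}\|\le u_m$. The first two formulas in (11) then give

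$$u_m\le\delta+K\sum_{l<m}u_l,$$

and induction yields $u_m\le\delta(1+K)^m\le\gamma$. Together with (10), this gives $\|Y^{(m)}-[X^{(m)}\ \ 0]\|\le\delta+u_m\le2\gamma$, which is (7).

**Residual.** By Proposition 3.2, some $m<M$ has $J(X^{(m)})\le C/((C+2)M)$. Write $X=X^{(m)}$ and $Y=\widehat Y^{(m)}$. We know that $\|Y-X\|\le\gamma$, and (11) also gives

$$\|\mathcal T(Y)-\mathcal T(X)\|\le K\sum_{l\le m}u_l\le\delta(1+K)^{m+1}\le\gamma.$$

For any $F,G\in\mathbb R^{N\times k}$,

$$\eta|\langle WF,G\rangle|\le\eta\sum_{i,j}|W_{ij}|\,|\langle F_{j,:},G_{i,:}\rangle|\le\|F\|\,\|G\|.$$

Using $\|X\|=1$ and $\|Y-\mathcal T(Y)\|\le2$, we obtain

$$J(Y)-J(X)=\eta\big\langle W(Y-X),\,Y-\mathcal T(Y)\big\rangle+\eta\big\langle WX,\,(Y-X)-(\mathcal T(Y)-\mathcal T(X))\big\rangle\le2\gamma+2\gamma.$$

Since $\rho(Y)\le J(Y)$ by Lemma 3.1, this proves (8). □

### B.3 Proof of Corollary 4.3

*Proof.* Apply Theorem 4.2 with $K=\max\{1,\|A\|\}$ and $\gamma=\min\{\varepsilon/8,\varepsilon_{\rm align}/2\}$. Then (7) gives the alignment bound. Because $M\ge2C/\varepsilon$, the right side of (8) is at most $\varepsilon/4+\varepsilon/2<\varepsilon$.

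If $W$ is nonnegative, then $A$ is nonnegative and each of its rows sums to $\eta t\le\eta C<1$. Thus $K=1$ for all such graphs, and the same $s$ serves all of them. □
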